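# Independent effective resistance sampling in a streaming setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The streaming sparsifier of Kelner and Levin is meant to imitate independent sampling by effective resistance. Its edges are dependent, and the known repairs of its analysis recover only the spectral guarantee. We show that the independent sample itself can be produced in one pass. With $O(N+n\log^2 n)$ words of memory and polynomial time, we output $N$ edges whose joint law is within $1/\mathrm{poly}(n)$ in total variation of $N$ independent draws from the exact effective resistance distribution of the final graph. In contrast, reporting the sampling probabilities to relative error $\varepsilon$ requires $\Omega(\min\{n/\varepsilon,n^2\})$ bits.

## 1 Introduction

Kelner and Levin [12] sparsify a graph in one pass by keeping a random sample of its edges and thinning it as the effective resistances decrease. The aim is to emulate the batch algorithm of Spielman and Srivastava [20], and their analysis treats the surviving edges as independent. Cohen, Musco and Pachocki [5] noticed the gap: the resistances are estimated from the sample itself. Calandriello, Lazaric and Valko [4] gave a martingale analysis of the original algorithm with $O(n\log^2(n)/\varepsilon^2)$ edges. Pachocki [18] and Kyng et al. [14] obtained $O(n\log(n)/\varepsilon^2)$ for a variant, and later algorithms use less memory [6] or allow adaptive streams [8].

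All these results control the Laplacian of the output. We ask about its distribution. *Can a semi-streaming algorithm return the batch sample itself, that is, $N$ independent edges drawn according to the exact effective resistances of the whole graph?*

The obvious attempt is to sample according to $(1\pm\varepsilon)$-accurate resistances taken from a second, independent sparsifier. This guarantees total variation distance $O(\varepsilon\sqrt N)$, so it needs $\varepsilon\le 1/\sqrt N$. For $N\ge n$, a sparsifier of this accuracy may be as large as the graph. No other summary rescues the approach, since probabilities of this accuracy cost $\Omega(n^{3/2})$ bits (Theorem 2). Perfect samplers for streams [9, 10] do reach polynomially small or zero error, but there the unnormalized probability of an item depends on that item alone. Closest in spirit is the work of Anari, Liu and Vuong [1], who sample random spanning trees accurately from crude estimates of their marginals. The edges of a random spanning tree have the right marginals, but they are dependent.

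In this note, we answer the question positively with $O(N+n\log^2 n)$ words. This is within the memory budget of [4], and it is of the order of the output size once $N\ge n\log^2 n$. To our knowledge, no near-linear bound was known for $N\ge n$, even at constant total variation distance.

The algorithm is a rejection sampler that never learns its acceptance probabilities. It needs many independent coins of unknown biases, and it makes all of them from one stored sample. To toss a coin, it thins the sample further on purpose, conditions on the earlier tosses, and extrapolates the resulting bias back to the point where nothing has been discarded.

Making a coin from random observations is the Bernoulli factory problem [11, 16], whose link with reverse martingales appears in [15]. Those constructions spend fresh input on each coin, whereas ours shares its input among all coins. Adding noise and extrapolating backwards is the SIMEX method of Cook and Stefanski [7], devised to reduce the bias of an estimate. The thinning process is the continuous version of the dominating process in [4]. The proof adapts the iteration behind the abstract Cauchy–Kovalevskaya theorem [17], in a weighted norm as in [19].

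## 2 Background

### 2.1 Notation

Let $\mathcal G$ be a connected multigraph with $n$ vertices and edge set $\mathcal E=\{1,\dots,m\}$. The edges are numbered in order of arrival, and the stream is fixed in advance. Edge $e$ has weight $a_e>0$, and $\mathbf b_e$ is the difference of the indicator vectors of its endpoints. The Laplacian is $\mathbf L_{\mathcal G}=\sum_e a_e\mathbf b_e\mathbf b_e^{\mathsf T}$, and $\mathcal G_t$ is the graph of the first $t$ edges. We set $d=n-1$ and identify $\mathbf 1^\perp$ with $\mathbb R^d$.

We write $\preceq$ for the Löwner order, $\|\cdot\|$ for the operator norm and $\mathbf L^+$ for the pseudoinverse. In $\mathbb C^{\mathcal E}$, $\chi_e$ is a coordinate vector and $\partial_e$ is the corresponding partial derivative. Logarithms are natural.

As in [8], a word holds a real number and arithmetic is exact. We do not use this to pack data. During the pass we store only the state of the algorithm of [14] and edges of $\mathcal G$ with random keys, and the keys are used only in comparisons.

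### 2.2 Effective Resistance Sampling in the Semi-Streaming Setting

**Definition 1.** A reweighted subgraph $\mathcal H$ is a $(1\pm\varepsilon)$-sparsifier of $\mathcal G$ if $(1-\varepsilon)\mathbf L_{\mathcal G}\preceq\mathbf L_{\mathcal H}\preceq(1+\varepsilon)\mathbf L_{\mathcal G}$.

**Definition 2.** The effective resistance of $e$ is $r_e=\mathbf b_e^{\mathsf T}\mathbf L_{\mathcal G}^+\mathbf b_e$. The numbers $p_e=a_er_e/d$ sum to one. The *batch law* is $p^{\otimes N}$, the law of $N$ independent draws from $p$.

We use two known results.

**Proposition 1** ([14, Theorem 1.1 and Lemma 3.4], applied to every prefix). *Let $m\le\mathrm{poly}(n)$ and $0<\varepsilon<1/2$. A one-pass polynomial-time algorithm with $O(n\log(n)/\varepsilon^2)$ words maintains graphs $\mathcal H_t$ such that every $\mathcal H_t$ is a $(1\pm\varepsilon)$-sparsifier of $\mathcal G_t$. The failure probability can be made any fixed inverse power of $n$.*

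**Proposition 2** (matrix Chernoff, [21, Theorem 1.1]). *Let $\mathbf Z$ be a sum of independent PSD $d\times d$ matrices of norm at most $L$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathbb E\mathbf Z$. For $y\ge0$ and $0\le y'\le1$,*

$$\mathbb P(\|\mathbf Z\|\ge y)\le d\,\mathrm e^{((\mathrm e-1)\mu_{\max}-y)/L},\qquad \mathbb P\big(\lambda_{\min}(\mathbf Z)\le(1-y')\mu_{\min}\big)\le d\,\mathrm e^{-y'^2\mu_{\min}/(2L)}.$$

Fix a constant $C\ge1$ with $m,N\le n^C$. We use the following parameters and do not optimize constants:

$$\begin{gathered}\delta=n^{-C-1},\quad R=4(N+n),\quad K=\frac{6R}{d}+3\log\frac d\delta,\quad J=\Big\lceil\log\frac{65R}{\delta}\Big\rceil,\quad \eta=\mathrm e^{-8J},\\ D=\Big\lceil\log\frac{3dK}{\eta}\Big\rceil,\quad h=\log 3d,\quad B=K+100(D+1)h,\quad s=5\cdot10^6B.\end{gathered}$$

In particular, $s=O(N/n+\log^2n)$. The pass is the thinning of Kelner and Levin, driven by a separate sparsifier of constant accuracy.

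**Algorithm 1** (stream sampling).

1. Run the algorithm of Proposition 1 with $\varepsilon=1/200$, failure probability $\delta$ and its own randomness. Let $\tilde r_{t,e}=\mathbf b_e^{\mathsf T}\mathbf L_{\mathcal H_t}^+\mathbf b_e$.
2. When edge $t$ arrives, update $\mathcal H_t$ and delete every stored pair $(e,u)$ with $u>4s\tilde r_{t,e}$. Then store $(t,u)$ for each point $u$ of a Poisson process of rate $a_t$ on $(0,4s\tilde r_{t,t}]$.
3. After the pass, set $\tilde r_e=\tilde r_{m,e}$. Call the stored pairs with $u<s\tilde r_e$ *atoms*, and let $X_e$ be the number of atoms of edge $e$.
4. Sort the pairs with $s\le u/\tilde r_e\le2s$ by $u/\tilde r_e$. The edges $e_1,\dots,e_R$ of the first $R$ pairs are the *proposals*.
5. Obtain $o\in\{0,1\}^R$ from Algorithm 2, and return the first $N$ proposals $e_i$ with $o_i=1$.

The algorithm aborts if it would store more than $10sn$ pairs or if a step cannot be carried out.

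For a vector $\nu$ indexed by edges, define

$$\mathbf L_\nu=\sum_e\frac{\nu_e}{\tilde r_e}\mathbf b_e\mathbf b_e^{\mathsf T},\qquad f_{i,1}(\nu)=\frac{\mathbf b_{e_i}^{\mathsf T}\mathbf L_\nu^+\mathbf b_{e_i}}{2\tilde r_{e_i}},\qquad f_{i,0}=1-f_{i,1}.$$

For a bit string $o$ of length at most $R$, let $Q_o=\prod_i f_{i,o_i}$. The true graph corresponds to the vector $\mu_e=a_e\tilde r_e$. We would like to accept the proposals independently with probabilities $f_{i,1}(\mu)=r_{e_i}/(2\tilde r_{e_i})$, but we know only the noisy version $X/s$ of $\mu$.

Let $A=\sum_eX_e$, and let $e(l)$ be the edge of atom $l$. For $0\le j\le J$, set

$$\tau_j=\frac1s\Big(1+\frac j{100J}\Big),\qquad c_j=\prod_{k\ne j}\frac{\tau_k}{\tau_k-\tau_j}.$$

The $c_j$ are the Lagrange weights that extrapolate from $\tau_0,\dots,\tau_J$ to $0$. Given $j$, put $q=\tau_0/\tau_j$. For $x\in\{0,1\}^A$, let

$$\nu^x=\tau_j\sum_lx_l\chi_{e(l)},\qquad W_{o,j}(x)=q^{|x|}(1-q)^{A-|x|}\,Q_o(\nu^x).$$

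A *run* for $(o,j)$ starts from $x=(1,\dots,1)$ and makes $\lceil2A\log(2A/\eta)\rceil$ Glauber updates. Each update picks a uniform coordinate and redraws it with odds given by $W_{o,j}$. A run is abandoned if it meets a disconnected graph or a value of some $f_{i,1}$ outside $(0,1)$.

**Algorithm 2** (coins by extrapolation). Start with the empty string $o$. For $i=1,\dots,R$:

1. For each $0\le j\le J$, perform $\lceil\eta^{-2}\rceil$ fresh runs for $(o,j)$, one after another. Let $\hat g_j$ be the average of $f_{i,1}(\nu^x)$ over their final states, counting an abandoned run as $1/2$.
2. Append to $o$ a bit that equals $1$ with probability $\sum_jc_j\hat g_j$, clipped to $[0,1]$.

A toy case shows what the extrapolation does. Suppose there is one edge and each coin should have bias $\mu$. After one head, the mean of $\nu^x$ under $W_{o,j}$ is $X/s+\tau_j-\tau_0$. Its extrapolation to $0$ is $(X-1)/s$, as in sampling without replacement.

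**Theorem 1.** *Let $m,N\le n^C$, with $n$ larger than a constant depending on $C$. For all positive edge weights and every order of the stream, the law of the output of Algorithm 1 is within total variation distance $n^{-C}$ of the batch law $p^{\otimes N}$. The algorithm makes one pass, uses $O(N+n\log^2n)$ words including post-processing, and runs in time $n^{O(C)}$.*

Every probabilistic statement about the batch sample therefore transfers to the stream, up to an additive $n^{-C}$. The exponent in the running time is large, and we do not claim that the algorithm is practical.

The sparsifier of [20] gives each sampled edge the weight $a_e/(Np_e)$. A second run of Proposition 1 supplies these weights within a factor $1\pm\varepsilon$. For $N=\Theta(n\log(n)/\varepsilon^2)$, the total memory is then $O(n\log(n)/\varepsilon^2+n\log^2n)$. Some error in the weights is unavoidable.

**Theorem 2.** *Let $0<\varepsilon\le1/20$ and $N\ge10n$. Suppose that, on every connected multigraph with integer weights at most $100n^3$, a one-pass algorithm ends by returning $N$ edges whose law is within $1/10$ of the batch law. Suppose also that, with probability at least $9/10$, it labels every returned edge $e$ with a number in $(1\pm\varepsilon)p_e$. Then it uses $\Omega(\min\{n/\varepsilon,n^2\})$ bits of memory.*

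## 3 Proof

We prove Theorem 1 here, using three lemmas established in the following sections.

**Step 1 (the Poisson sample).** Condition on a successful run of the auxiliary sparsifier. Imagine that every edge $e$ carries a Poisson process of keys with rate $a_e$ on all of $(0,\infty)$.

Adding edges cannot increase resistances, so $\tilde r_e\le2\tilde r_{t,e}$ for all $t\ge e$. Hence no key below $2s\tilde r_e$ is lost. The rescaled keys $u/\tilde r_e$ form independent Poisson processes with rates $\mu_e$. Thus the $X_e$ are independent Poisson variables with means $s\mu_e$. The edges $e_1,e_2,\dots$ of the successive rescaled keys beyond $s$ are i.i.d. with law proportional to $\mu$, and they are independent of $X$.

Define unit vectors and matrices on $\mathbb R^d$ by

$$\mathbf v_e=\frac{(\mathbf L_{\mathcal H_m}^+)^{1/2}\mathbf b_e}{\sqrt{\tilde r_e}},\qquad \mathbf M(\nu)=\sum_e\nu_e\mathbf v_e\mathbf v_e^{\mathsf T}.$$

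Then $\|\mathbf M(\mu)-\mathbf I\|\le0.01$, and $\sum_e\mu_e=\operatorname{Tr}\mathbf M(\mu)\in(1\pm0.01)d$. Each of the following three statements fails with probability at most $\delta$.

- The memory limit is respected. At each time, the number of stored pairs is dominated by a Poisson variable with mean $4s\sum_{e\le t}a_e\tilde r_{t,e}\le5sn$. The total failure probability is at most $m\,\mathrm e^{-sn}$.
- At least $R$ rescaled keys lie in $[s,2s]$. Their number is Poisson with mean at least $0.99sd\ge5R$.
- The proposals satisfy

$$\Big\|\sum_{i=1}^R\mathbf v_{e_i}\mathbf v_{e_i}^{\mathsf T}\Big\|\le\frac K3.\tag{1}$$

The last statement follows from Proposition 2 with $\mu_{\max}\le1.03R/d$.

**Step 2 (reduction to independent coins).** Fix proposals satisfying (1), and leave $X$ random. We will prove that

$$\mathbb P(\text{Algorithm 2 returns }o)\ge(1-\delta)\,Q_o(\mu)\qquad\text{for all }o\in\{0,1\}^R.\tag{2}$$

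The bits are then within distance $\delta$ of independent coins with biases $r_{e_i}/(2\tilde r_{e_i})$. With such coins, the accepted proposals are i.i.d. with law proportional to $\mu_er_e/\tilde r_e=a_er_e$. Each proposal is accepted with probability at least $0.49$. By Hoeffding's inequality, fewer than $N$ are accepted with probability at most $\mathrm e^{-0.4n}\le\delta$. Including the failure of the auxiliary sparsifier, the total error is at most $6\delta\le n^{-C}$.

**Step 3 (complex weights).** For $\nu\in\mathbb C^{\mathcal E}$, let $|\nu|$ be the vector of absolute values, and define

$$\|\nu\|_*=\|\mathbf M(|\nu|)\|,\qquad \operatorname{err}(\nu)=\max\{\|\mathbf M(\nu)-\mathbf I\|,\ \|\nu\|_*-1\}.$$

The function $\|\cdot\|_*$ is a norm, it is monotone in $|\nu|$, and $\|\chi_e\|_*=1$. The Cauchy–Schwarz inequality gives $\|\mathbf M(\nu)\|\le\|\nu\|_*$, so $\operatorname{err}$ is $1$-Lipschitz for this norm. For $\nu\ge0$ we simply have $\operatorname{err}(\nu)=\|\mathbf M(\nu)-\mathbf I\|$. All balls below are closed $\|\cdot\|_*$-balls.

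On $\Omega=\{\operatorname{err}<1/4\}$ we have $\|\mathbf M^{-1}-\mathbf I\|\le1/3$. Therefore $f_{i,1}=\frac12\mathbf v_{e_i}^{\mathsf T}\mathbf M^{-1}\mathbf v_{e_i}$ and $f_{i,0}$ are holomorphic on $\Omega$, with values within $1/6$ of $1/2$. Let $\ell_o=\sum_i\log f_{i,o_i}$, with the principal logarithm. Since $\partial_ef_{i,1}=-\frac12(\mathbf v_{e_i}^{\mathsf T}\mathbf M^{-1}\mathbf v_e)^2$, inequality (1) gives, on $\Omega$,

$$|\partial_e\ell_o|\le\frac32\cdot\frac K3\cdot\Big(\frac43\Big)^2\le K,\qquad |\ell_{o\beta}-\ell_o|\le\log3.\tag{3}$$

Here $o\beta$ is the string $o$ followed by the bit $\beta$.

**Step 4 (the thinning process).** For $\sigma>0$, let $\nu_e(\sigma)$ be $\sigma$ times the number of rescaled keys of $e$ strictly below $1/\sigma$. Then $\nu(\tau_0)=X/s$, and $\nu(\sigma)\to\mu$ almost surely as $\sigma\downarrow0$.

Given their number, these keys are independent and uniform. Hence $\nu(\sigma)$ is a Markov process in which each atom has weight $\sigma$ and dies at rate $1/\sigma$. In particular, given $X$, the vector $\nu(\tau_j)$ is distributed as $\nu^x$ with i.i.d. Bernoulli$(\tau_0/\tau_j)$ coordinates $x_l$.

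Write $\Delta_eF(\sigma,\nu)=F(\sigma,\nu-\sigma\chi_e)-F(\sigma,\nu)$. The generator of the process is

$$\mathcal LF=\partial_\sigma F+\sigma^{-2}\sum_e\nu_e(\Delta_eF+\sigma\partial_eF).$$

For $F=\mathrm e^\phi$ this reads $\mathcal LF=F\cdot(\partial_\sigma\phi+\mathcal A\phi)$, where

$$\mathcal A\phi=\sum_e\nu_e\,\mathcal A_e\phi,\qquad \mathcal A_e\phi=\sigma^{-2}\big(\mathrm e^{\Delta_e\phi}-1+\sigma\partial_e\phi\big).$$

We will also need the linearization of $\mathcal A$ at $\phi$,

$$\mathcal A'_\phi\psi=\sigma^{-2}\sum_e\nu_e\big(\mathrm e^{\Delta_e\phi}\Delta_e\psi+\sigma\partial_e\psi\big).$$

Consider a solution of $\mathcal LF=0$ that equals $Q_o$ at time $\tau$, and evaluate it at time $\tau_0$. For $\tau=\tau_j$, its value is the total weight seen by the runs of Algorithm 2. For $\tau=0$, it is an unbiased estimator of $Q_o(\mu)$. The first lemma constructs approximate solutions that connect these cases analytically. Set $\sigma_0=5/s=10^{-6}/B$.

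**Lemma 1.** *For every string $o$ there is a holomorphic function $\phi_o(\tau,\sigma,\nu)$ on $\{|\tau|,|\sigma|<\sigma_0,\ \operatorname{err}(\nu)<1/8\}$. It is real at real arguments, it is zero for the empty string, and it satisfies*

- *(a) $\phi_o(\tau,\tau,\nu)=\ell_o(\nu)$;*
- *(b) $|\partial_e\phi_o|\le2K$ for all $e$;*
- *(c) $|\phi_{o\beta}-\phi_o|\le\log4$;*
- *(d) $|\partial_\sigma\phi_o+\mathcal A\phi_o|\le\eta/(3\sigma_0)$ whenever $\operatorname{err}(\nu)\le0.1$.*

**Lemma 2.** *Let $0\le\tau<\sigma_0$, $0<\sigma_1\le\sigma_2<\sigma_0$ and $\rho\le0.1$, and let $F=\exp\phi_o(\tau,\cdot,\cdot)$. Start the thinning process at time $\sigma_1$ from a state with $\operatorname{err}(\nu(\sigma_1))\le\rho-0.01$. Let $S_\rho$ be the event that $\operatorname{err}(\nu(\sigma))<\rho$ throughout $[\sigma_1,\sigma_2]$. Then*

$$\mathbb E\big[F(\sigma_2,\nu(\sigma_2))\,;\,S_\rho\big]\in(1\pm\eta)\,F(\sigma_1,\nu(\sigma_1)).$$

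**Lemma 3.** *Suppose $\operatorname{err}(X/s)<0.03$. Let $\pi_{o,j}$ be the probability distribution proportional to $W_{o,j}$ on $\{x:\operatorname{err}(\nu^x)<0.08\}$. Then the outcome of a run for $(o,j)$ is within total variation distance $\eta$ of $\pi_{o,j}$.*

**Step 5 (extrapolation).** Fix $X$ with $\operatorname{err}(X/s)<0.03$. The normalizing constant of $\pi_{o,j}$ is

$$Z_{o,j}=\mathbb E\big[Q_o(\nu(\tau_j))\,;\,\operatorname{err}(\nu(\tau_j))<0.08\ \big|\ X\big].$$

For $\tau_0\le\sigma\le\tau_j$ we have $\nu(\tau_j)/1.01\le\nu(\sigma)\le1.01\,\nu(\tau_0)$ coordinatewise. On this interval, the event $\{\operatorname{err}(\nu(\tau_j))<0.08\}$ therefore contains $S_{0.08}$ and is contained in $S_{0.1}$. Apply Lemma 2 with $\tau=\tau_j$ to both events. With (a), this gives

$$Z_{o,j}\in(1\pm\eta)\exp\phi_o(\tau_j,\tau_0,X/s).\tag{4}$$

Now let $o$ have length $i-1$, and define

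$$g_{j,\beta}=\mathbb E_{\pi_{o,j}}f_{i,\beta}(\nu^x)=\frac{Z_{o\beta,j}}{Z_{o,j}},\qquad \Gamma_\beta(\tau)=\exp\big\{(\phi_{o\beta}-\phi_o)(\tau,\tau_0,X/s)\big\}.$$

By (c), $1/4\le|\Gamma_\beta|\le4$ on the disc $|\tau|<5/s$. By (4), $|g_{j,\beta}-\Gamma_\beta(\tau_j)|\le12\eta$. The residue theorem gives

$$\Gamma_\beta(0)-\sum_jc_j\Gamma_\beta(\tau_j)=\frac1{2\pi\mathrm i}\oint_{|z|=4/s}\frac{\Gamma_\beta(z)}z\prod_{j=0}^J\frac{\tau_j}{\tau_j-z}\,dz.$$

Each factor of the product has modulus at most $1.01/2.99<1/\mathrm e$, so the right side has modulus at most $2\mathrm e^{-J}$. Moreover,

$$\sum_j|c_j|\le\sum_j\frac{(101J)^J}{j!\,(J-j)!}\le(202\,\mathrm e)^J\le\mathrm e^{7J}.$$

Since $\eta=\mathrm e^{-8J}$, the number $G_\beta=\sum_jc_jg_{j,\beta}$ is within $14\mathrm e^{-J}<1/4$ of $\Gamma_\beta(0)$. Thus $G_0$ and $G_1$ are positive. They sum to one because $\sum_jc_j=1$.

By Lemma 3, $\hat g_j$ has bias at most $\eta$ as an estimate of $g_{j,1}$. Its standard deviation is also at most $\eta$. Hence $\mathbb E|\sum_jc_j\hat g_j-G_1|\le2\mathrm e^{-J}$, and clipping does not increase this distance. We conclude that

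$$\mathbb P(o_i=\beta\mid X,\ o_1\cdots o_{i-1}=o)\ \ge\ \Gamma_\beta(0)-16\mathrm e^{-J}\ \ge\ (1-64\mathrm e^{-J})\,\Gamma_\beta(0).\tag{5}$$

**Step 6 (conclusion).** Let $o\in\{0,1\}^R$. Multiply (5) along the prefixes of $o$. The exponents telescope, and averaging over $X$ gives

$$\mathbb P(\text{Algorithm 2 returns }o)\ge(1-64R\,\mathrm e^{-J})\;\mathbb E\big[\mathrm e^{\phi_o(0,\tau_0,X/s)}\,;\,\operatorname{err}(X/s)<0.03\big].$$

Apply Lemma 2 with $\tau=0$, $\sigma_2=\tau_0$ and $\rho=0.03$. For every $0<\sigma_1<\tau_0$, the last expectation is at least

$$(1-\eta)\,\mathbb E\big[\mathrm e^{\phi_o(0,\sigma_1,\nu(\sigma_1))}\,;\,\operatorname{err}(\nu(\sigma_1))\le0.02\big].$$

Let $\sigma_1\downarrow0$. By Fatou's lemma and (a), the lower limit is at least $(1-\eta)Q_o(\mu)$. Since $64R\,\mathrm e^{-J}+\eta\le\delta$, this proves (2).

It remains to count resources. The algorithm holds the auxiliary sparsifier, $O(sn)$ pairs, the $R$ proposals and bits, and one state $x$ at a time. Each resistance is computed by at most $n$ conjugate gradient iterations, using $O(n)$ further words. The memory is therefore $O(N+n\log^2n)$. The number of resistance computations is polynomial in $m$, $sn$, $R$ and $1/\eta$, and each of these is $n^{O(C)}$. ∎

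## 4 Proof of Lemma 1 (approximate solutions)

The equation $\partial_\sigma\phi+\mathcal A\phi=0$ behaves like a backward heat equation, so we solve it only to finite order. The main difficulty is that $\mathcal A$ sums over edges of total mass about $d$, and applying Cauchy's inequality edge by edge would lose this factor. The next lemma, proved in Section 5, avoids the loss.

**Lemma 4.** *Let $w\ge0$ satisfy $\|w\|_*\le5/4$. Let $\psi$ be holomorphic near the ball of radius $\gamma$ around $\nu$, with $|\psi|\le1$ on the ball. If $|z_e|\le y\le\gamma/(10h)$ for all $e$, then*

$$\sum_ew_e|\psi(\nu+z_e\chi_e)-\psi(\nu)|\le\frac{20y}\gamma,\qquad \sum_ew_e|\psi(\nu+z_e\chi_e)-\psi(\nu)-z_e\partial_e\psi(\nu)|\le\frac{100hy^2}{\gamma^2}.$$

**Step 1 (shrinking domains).** Let $\gamma_0=1/(100(D+1))$, so that $B=K+h/\gamma_0$, and let $\alpha=10^4B$. For $0\le k\le D+1$, define

$$\rho_k(\tau,\sigma,\nu)=\tfrac15-k\gamma_0-\alpha|\sigma-\tau|-\operatorname{err}(\nu),\qquad \Omega_k=\{|\tau|,|\sigma|<\sigma_0,\ \rho_k>0\}.$$

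We always have $\alpha|\sigma-\tau|<0.02$. Hence $\rho_{D+1}>0.045$ on the domain of Lemma 1.

Call $\phi$ *admissible on $\Omega_k$* if it is holomorphic there and $|\partial_e\phi|\le2K$ for all $e$. Admissible functions form a convex set.

Let $\phi$ be admissible on $\Omega_k$, and take a point of $\Omega_{k+1}$. Moving $\nu$ by at most $\gamma_0$ keeps the point in $\Omega_k$. Therefore $|\Delta_e\phi|\le2K|\sigma|\le1$. Cauchy's inequality also gives $|\partial_e^2\phi|\le4K/\gamma_0$ within distance $\gamma_0/2$ of $\nu$. It follows that

$$|\mathrm e^{\Delta_e\phi}-1|\le4K|\sigma|,\qquad |\mathcal A_e\phi|\le4K^2+\frac{2K}{\gamma_0}\le4KB.\tag{6}$$

The singularity at $\sigma=0$ is thus removable, and $\mathcal A\phi$ is holomorphic on $\Omega_{k+1}$.

Next, suppose that $\psi$ is holomorphic near a ball of radius $\gamma\ge\gamma_0$ around $\nu$, and bounded by $1$ on it. Split the summand of $\mathcal A'_\phi\psi$ as $(\mathrm e^{\Delta_e\phi}-1)\Delta_e\psi+(\Delta_e\psi+\sigma\partial_e\psi)$. Lemma 4 applies with $w=|\nu|$, because $\sigma_0\le\gamma_0/(10h)$. It gives

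$$|\mathcal A'_\phi\psi|\le\frac{80K}\gamma+\frac{100h}{\gamma^2}\le\frac{100B}\gamma.\tag{7}$$

**Step 2 (a contraction estimate).** For $g$ holomorphic on $\Omega_k$, set

$$[g]_k=\sup_{\Omega_k}\sqrt{\rho_k}\,|g|,\qquad \mathcal Ig(\tau,\sigma,\nu)=\int_\tau^\sigma g(\tau,z,\nu)\,dz,$$

where the integral is along the segment. If $z$ lies on the segment at distance $y$ from $\sigma$, then $\rho_k(\tau,z,\nu)=\rho_k(\tau,\sigma,\nu)+\alpha y$. Hence $\mathcal Ig$ is holomorphic on $\Omega_k$, and

$$|\mathcal Ig|\le[g]_k\int_0^{|\sigma-\tau|}(\alpha y)^{-1/2}\,dy\le\frac{[g]_k}\alpha.\tag{8}$$

We claim that, for $\phi$ admissible on $\Omega_k$ and $\psi=\psi(\nu)$ holomorphic on $\Omega$,

$$\big[\mathcal A'_\phi(\psi+\mathcal Ig)\big]_{k+1}\le\frac1{10}\Big(\alpha\sup_\Omega|\psi|+[g]_k\Big).\tag{9}$$

Fix a point of $\Omega_{k+1}$, and let $\rho\in(0,1/5)$ be its value of $\rho_{k+1}$. The ball of radius $1/20$ around $\nu$ lies in $\Omega$. By (7),

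$$\sqrt\rho\,|\mathcal A'_\phi\psi|\le\frac{2000B}{\sqrt5}\sup_\Omega|\psi|\le\frac\alpha{10}\sup_\Omega|\psi|.$$

With $\tau$ and $\sigma$ fixed, $\mathcal A'_\phi$ acts linearly on functions of $\nu$, so we can move it inside the integral defining $\mathcal Ig$. For $z$ at distance $y$ from $\sigma$, use the radius $\gamma=\gamma_0+(\rho+\alpha y)/2$. On this ball, $\rho_k(\tau,z,\cdot)\ge(\rho+\alpha y)/2$. By (7),

$$|\mathcal A'_\phi\mathcal Ig|\le100B\,[g]_k\int_0^\infty\Big(\frac2{\rho+\alpha y}\Big)^{3/2}dy=\frac{400\sqrt2\,B}{\alpha}\,\frac{[g]_k}{\sqrt\rho}\le\frac{[g]_k}{10\sqrt\rho}.$$

This proves (9).

**Step 3 (iteration).** Define

$$g_0=0,\qquad \phi^k=\ell_o+\mathcal Ig_k\ \text{ on }\Omega_k,\qquad g_{k+1}=-\mathcal A\phi^k\ \text{ on }\Omega_{k+1},$$

and take $\phi_o=\phi^D$.

We show by induction that $[\partial_eg_k]_k\le\alpha K$ for all $e$. By (3) and (8), this bound makes $\phi^k$ admissible, so the next iterate is well defined. Differentiating gives

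$$\partial_eg_{k+1}=-\mathcal A_e\phi^k-\mathcal A'_{\phi^k}\big(\partial_e\ell_o+\mathcal I\partial_eg_k\big).$$

By (6) and (9), $[\partial_eg_{k+1}]_{k+1}\le4KB+\alpha K/5\le\alpha K$. This completes the induction and proves (b). Property (a), reality at real arguments, and the case of the empty string are immediate from the construction.

For admissible $\phi$ and $\bar\phi$ we have

$$\mathcal A\phi-\mathcal A\bar\phi=\int_0^1\mathcal A'_{\bar\phi+t(\phi-\bar\phi)}(\phi-\bar\phi)\,dt.\tag{10}$$

Let $\bar g_k$ be the iterates for the string $o\beta$. By (3), (9) and (10),

$$[g_{k+1}-\bar g_{k+1}]_{k+1}\le\tfrac1{10}\big(\alpha\log3+[g_k-\bar g_k]_k\big).$$

Hence $[g_k-\bar g_k]_k\le(\alpha/9)\log3$ for every $k$. By (8), $|\phi_{o\beta}-\phi_o|\le\frac{10}9\log3<\log4$, which is (c).

Finally, (9) and (10) give $[g_{k+1}-g_k]_{k+1}\le\frac1{10}[g_k-g_{k-1}]_k$. Since $\sum_e|\nu_e|=\operatorname{Tr}\mathbf M(|\nu|)\le5d/4$, inequality (6) gives $[g_1]_1\le5dKB$. Wherever $\rho_{D+1}>0.045$, we obtain

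$$|\partial_\sigma\phi_o+\mathcal A\phi_o|=|g_D-g_{D+1}|\le25\,dKB\,10^{-D}\le\frac\eta{3\sigma_0}.$$

This is (d). ∎

## 5 Proof of Lemma 4 (Cauchy estimate over all edges)

The idea is to move many coordinates at once, along a random sparse set of edges.

Let $P_k(\xi)$ be the coefficient of $z^k$ in $\psi(\nu+z\xi)$. It is a homogeneous polynomial of degree $k$, and Cauchy's inequality gives $|P_k(\xi)|\le(\|\xi\|_*/\gamma)^k$. Fix $k\ge1$, and choose $\omega_e$ of modulus one with $\omega_e^kP_k(\chi_e)=|P_k(\chi_e)|$.

**Step 1 (random phases).** Given a vector $Y$ of nonnegative integers, take independent uniform $k$-th roots of unity $\zeta_{e,l}$ and set

$$\xi=\sum_e\sum_{l=1}^{Y_e}\zeta_{e,l}\,\omega_e\chi_e.$$

Then $\|\xi\|_*\le\|Y\|_*$. A monomial of degree $k$ in the $\zeta_{e,l}$ has mean zero unless it is a pure $k$-th power. Therefore

$$\sum_eY_e|P_k(\chi_e)|=\mathbb E_\zeta P_k(\xi)\le(\|Y\|_*/\gamma)^k.\tag{11}$$

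**Step 2 (random edges).** Let the $Y_e$ be independent Poisson variables with means $hw_e$. Poisson variables are limits of binomial variables, so Proposition 2 gives

$$\mathbb P(\|Y\|_*>4h)\le d\exp\big(\tfrac54(\mathrm e-1)h-4h\big)\le d\,\mathrm e^{-h}\le\tfrac12.$$

For every nonnegative function $G$ we have $\mathbb E[Y_eG(Y)]=hw_e\,\mathbb E\,G(Y+\chi_e)$. Since $h\ge1$, this yields

$$\mathbb E\big[Y_e\,;\,\|Y\|_*\le5h\big]\ge hw_e\,\mathbb P(\|Y\|_*\le4h)\ge hw_e/2.$$

Integrating (11) over the event $\{\|Y\|_*\le5h\}$, we get

$$\sum_ew_e|P_k(\chi_e)|\le\frac2h\Big(\frac{5h}\gamma\Big)^k.$$

Finally, $\psi(\nu+z_e\chi_e)=\sum_kP_k(\chi_e)z_e^k$ and $5hy/\gamma\le1/2$. Summing the geometric series over $k\ge1$ gives the first claim, and summing over $k\ge2$ gives the second. ∎

## 6 Proof of Lemma 2 (approximate martingale)

**Step 1 (stopping).** As in [4], we freeze the process when its error becomes large. Let $T$ be the first time in $[\sigma_1,\sigma_2]$ at which $\operatorname{err}(\nu(\sigma))\ge\rho$, and let $T=\sigma_2$ on $S_\rho$. Jumps have norm less than $\sigma_0$, so the stopped process stays in a compact subset of the domain of $F$.

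Write $F_\sigma=F(\sigma,\nu(\sigma))$. Before time $T$, property (d) gives $|\mathcal LF|\le\eta F/(3\sigma_0)$. By Dynkin's formula and Grönwall's inequality,

$$\mathrm e^{-\eta/3}F_{\sigma_1}\le\mathbb EF_T\le\mathrm e^{\eta/3}F_{\sigma_1}.\tag{12}$$

This proves the upper bound.

**Step 2 (the weight of the frozen paths).** The function $F$ can vary by a factor exponential in $d$, so it is not enough to know that freezing is unlikely. We bound the contribution of the frozen paths directly. For $\lambda=\pm200D$, let

$$\mathbf Y=\lambda\big(\mathbf M(\nu)-\mathbf M(\nu(\sigma_1))\big),\qquad \Psi_\lambda(\nu)=\operatorname{Tr}\mathrm e^{\mathbf Y},\qquad y_e=\mathbf v_e^{\mathsf T}\mathrm e^{\mathbf Y}\mathbf v_e.$$

We have $\partial_e\Psi_\lambda=\lambda y_e$. The Golden–Thompson inequality gives $\Delta_e\Psi_\lambda\le(\mathrm e^{-\lambda\sigma}-1)y_e$. Write $\phi=\log F$. Using (b) and $|\lambda|\sigma\le1$,

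$$\begin{aligned}\mathrm e^{\Delta_e\phi}\Delta_e\Psi_\lambda+\sigma\partial_e\Psi_\lambda&\le y_e\Big[(\mathrm e^{-\lambda\sigma}-1+\lambda\sigma)+(\mathrm e^{\Delta_e\phi}-1)(\mathrm e^{-\lambda\sigma}-1)\Big]\\&\le y_e\sigma^2(\lambda^2+8K|\lambda|).\end{aligned}$$

Before time $T$ we also have $\sum_e\nu_ey_e=\operatorname{Tr}(\mathbf M(\nu)\mathrm e^{\mathbf Y})\le2\Psi_\lambda$. Consequently,

$$\mathcal L(F\Psi_\lambda)=\Psi_\lambda\,\mathcal LF+F\,\mathcal A'_\phi\Psi_\lambda\le\Big(\frac\eta{3\sigma_0}+2\lambda^2+16K|\lambda|\Big)F\Psi_\lambda\le\frac D{\sigma_0}F\Psi_\lambda.$$

The last inequality uses $2|\lambda|+16K\le16B$. Since $\Psi_\lambda=d$ at time $\sigma_1$, it follows that $\mathbb E[F_T\Psi_\lambda(\nu(T))]\le d\,\mathrm e^DF_{\sigma_1}$.

Outside $S_\rho$ we have $\|\mathbf M(\nu(T))-\mathbf M(\nu(\sigma_1))\|\ge0.01$, so one of the two values $\Psi_\lambda(\nu(T))$ is at least $\mathrm e^{2D}$. Therefore

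$$\mathbb E[F_T\,;\,S_\rho^{\mathsf c}]\le2d\,\mathrm e^{-D}F_{\sigma_1}\le\frac\eta3F_{\sigma_1}.$$

Subtracting this from (12) proves the lower bound. ∎

## 7 Proof of Lemma 3 (mixing time)

We use path coupling [3] inside a region that the chain is unlikely to leave. Write $\tau=\tau_j$ and $\pi=\pi_{o,j}$. The case $j=0$ is trivial, so assume $q<1$. Let $x^{l\to\beta}$ be $x$ with coordinate $l$ set to $\beta$. An update at $l$ writes $0$ with probability

$$\theta_l(x)=\frac{1-q}{1-q+q\,\mathrm e^{U_l(x)}},\qquad U_l(x)=\ell_o(\nu^{x^{l\to1}})-\ell_o(\nu^{x^{l\to0}}).$$

**Step 1 (a dominated process).** Every $x$ satisfies $\mathbf M(\nu^x)\preceq1.05\,\mathbf I$, so the support of $\pi$ is an increasing set. On it, $|U_l|\le K\tau$ by (3), and $(1-q)/q\le0.01$. Thus $\theta_l\le0.02$.

Under $\pi$, the conditional probability of $x_l=0$ given the other coordinates is either $0$ or $\theta_l(x)$. Revealing the coordinates one at a time shows that $\pi$ dominates the product of Bernoulli$(0.98)$ laws.

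We couple three chains, using the same coordinate and the same uniform variable at each update:

- the run $x$;
- a stationary Glauber chain $x'$ for $\pi$;
- a stationary chain $\underline x$ that writes $0$ with probability $0.02$, started below $x'$.

Call a time *safe* if $\mathbf M(\nu^{\underline x})\succeq0.93\,\mathbf I$. The mean of this matrix is at least $0.98\cdot0.97\,\mathbf I$. By Proposition 2 with $y'=0.02$ and $L=\tau$, a given time is unsafe with probability at most $d\,\mathrm e^{-s/10^4}$.

At a safe time, every state above $\underline x$ lies in the support of $\pi$, and so do its neighbors. As long as all times are safe, the run is not abandoned, both $x$ and $x'$ update with the probabilities $\theta_l$, and both stay above $\underline x$.

**Step 2 (contraction).** At a safe time, consider two states $y\le y'$ above $\underline x$ that differ only at coordinate $k$. The function $\psi(\nu)=\ell_o(\nu+\tau\chi_{e(k)})-\ell_o(\nu)$ is bounded by $K\tau$ on the ball of radius $1/10$ around $\nu^y$. We have $U_k(y)=U_k(y')$. For $l\ne k$ and a suitable sign,

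$$|U_l(y)-U_l(y')|=|\psi(\nu^y\pm\tau\chi_{e(l)})-\psi(\nu^y)|.$$

Lemma 4 with $w=\tau X$ bounds the sum of these terms by $200K\tau$. Since $\theta_l$ is $\frac14$-Lipschitz in $U_l$,

$$\sum_l|\theta_l(y)-\theta_l(y')|\le50K\tau\le\tfrac12.$$

Changing the differing coordinates of $x$ and $x'$ one at a time gives $\sum_l|\theta_l(x)-\theta_l(x')|\le\frac12\|x-x'\|_1$. An update made at a safe time therefore shrinks the expected Hamming distance by a factor $1-1/(2A)$. After $t=\lceil2A\log(2A/\eta)\rceil$ updates,

$$\mathbb P(\text{the run is abandoned or }x\ne x')\le A\,\mathrm e^{-t/(2A)}+(t+1)\,d\,\mathrm e^{-s/10^4}.$$

The first term is at most $\eta/2$. For the second, $A=\operatorname{Tr}\mathbf M(X)\le2sd$ gives $t+1\le24s^2d^2/\eta$. Since $\mathrm e^D\ge3d/\eta$ and $s\ge5\cdot10^8D$, the second term is at most $\eta s^2\mathrm e^{3D-s/10^4}\le\eta/2$. ∎

## 8 Proof of Theorem 2 (space needed for the weights)

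We reduce from the index problem, in the manner of the lower bounds for cut sketches in [2]. Alice holds a bit string and sends one message to Bob, who must recover a bit of his choice with probability at least $2/3$. The message length must be linear in the length of the string [13].

Let $k=\min\{\lfloor1/(20\varepsilon)\rfloor,\lfloor n/4\rfloor\}$. Alice sets aside a vertex $g$ and forms $\lfloor(n-1)/(2k)\rfloor$ disjoint bipartite blocks with $k$ vertices on each side. She encodes $\Omega(nk)$ bits by the presence or absence of unit edges in the blocks. She then joins every other vertex to $g$ by an edge that brings its weighted degree to exactly $2k$. She runs the algorithm on these edges and sends its memory to Bob.

Bob wants the bit $\beta$ of a pair $xy$. He joins $x$ to $y$, and every vertex outside $\{x,y,g\}$ to $g$, by edges of weight $W=100n^3$. He also adds a test edge $e^*=xg$ of weight $4k$.

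Contracting the edges of weight $W$ leaves two vertices joined with total weight $8k-2\beta$. The unit electrical flow between them extends to the original graph with at most one unit on each contracted edge. Hence

$$\frac1{8k-2\beta}\le r_{e^*}\le\frac1{8k-2\beta}+\frac nW.$$

The possible values of $p_{e^*}$ for $\beta=0$ and for $\beta=1$ are thus separated by a factor of at least $1+1/(5k)$. This exceeds $(1+\varepsilon)/(1-\varepsilon)$, so an accurate label of $e^*$ determines $\beta$.

Finally, $p_{e^*}\ge1/(2d)$, so the batch sample misses $e^*$ with probability at most $\mathrm e^{-5}$. Bob therefore succeeds with probability at least $1-\frac1{10}-\frac1{10}-\mathrm e^{-5}>\frac23$. The memory must have $\Omega(nk)=\Omega(\min\{n/\varepsilon,n^2\})$ bits. ∎
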